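\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage{algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title{The Computational Breakdown Point of Linear Regression\\ under the Small-Ball Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear regression in which an adversary overwrites a fraction $\eps$ of the observations. The covariates have an unknown covariance and satisfy only a small-ball condition. We give a weighted Huber regression that runs in polynomial time and tolerates $\eps\asymp d^{-1/2}$ from $O(d)$ samples, whatever the condition number. In time $n^{O(k)}$ it tolerates $\eps\asymp\sqrt{k/d}$. For larger $\eps$, the largest eigenvalue in the condition number is replaced by the eigenvalue of index about $k/\eps^2$, and the bound is dimension-free. A reduction and a low-degree lower bound indicate that these thresholds are optimal up to logarithms, for every spectrum, and that additional samples do not improve them.
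\end{abstract}

\section{Introduction}
Consider an i.i.d.\ sample from the linear model
\begin{align}
y_i=x_i^\top\beta^*+\xi_i,\qquad i=1,\dots,n,
\end{align}
where $\beta^*\in\R^d$. After seeing the whole sample, an adversary chooses a set $\mc O$ of at most $o$ indices and overwrites both the covariates and the responses there. We observe the resulting pairs $(X_i,Y_i)$. Put $\eps=o/n$. The matrix $\Sigma=\E x_ix_i^\top$ is unknown. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_d>0$, and we set $\lambda_j=0$ for $j>d$. For $Q\succeq0$ we write $\|v\|_Q=(v^\top Qv)^{1/2}$.

Following \cite{PJL}, Sasai and Fujisawa \cite{SF} compute weights from the covariates and then run Huber regression. For subGaussian covariates, they bound the error in terms of the stable rank $r_\Sigma=\tr\Sigma/\lambda_1$ and the condition number. Their guarantee needs $\eps\lambda_1/\lambda_d$ to be small, and there are similar restrictions in \cite{PJL,CAT,JLST,ABCS}. The estimators of \cite{KKM,BP} avoid the condition number by using sum-of-squares certificates for higher moments. All subGaussian distributions have such certificates \cite{DHPT1,DHPT2}, and a bounded fourth moment can be certified up to a factor $\sqrt d$ \cite{HT}. Without higher moments, the classical guarantees stop at about $\eps=1/d$ \cite{MBY,HM}.

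If running time is ignored, neither higher moments nor a bounded condition number is needed. The small-ball condition \cite{Men} is enough to tolerate a constant $\eps$. We ask how many outliers an efficient estimator can tolerate under this condition alone, and how the answer depends on $\Sigma$. An informal answer follows; Section \ref{sec:results} has the precise statements.

\begin{theorem}\label{t:informal}
Suppose that $\|v\|_\Sigma\le L\,\E|x_i^\top v|$ for all $v$, that $\xi_i$ is symmetric and independent of $x_i$, and that $\E|\xi_i|\le\sigma$. Let $n\ge Cd$, $\eps\le c$ and $1\le k\le d$, where $c$ and $C$ depend only on $L$. In time $(2n)^k\,\mathrm{poly}(n,d)$, each of the following can be achieved with high probability.
\begin{itemize}
\item[(i)] If $\eps\le c\sqrt{k/d}$, then for every $\Sigma$,
\begin{align}\label{e:informal}
\|\hat\beta-\beta^*\|_\Sigma^2\le C\sigma^2\Big(\frac dn+\eps\sqrt{\frac dk}\Big).
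\end{align}
\item[(ii)] For an index $m\asymp k/\eps^2$, we have $\|\hat\beta-\beta^*\|_\Sigma\le C\sigma$ whenever $\eps\lambda_{m+1}\le c\lambda_d$.
\item[(iii)] If $\|\beta^*\|_2\le R$, then $\|\hat\beta-\beta^*\|_\Sigma^2\le C(\sigma^2+R^2\eps\lambda_{m+1})$ for every $\Sigma$.
\end{itemize}
Conversely, let $\sigma=0$, and let $m\le d$ and $n$ be arbitrary. An estimator that recovers $\beta^*$ when $\eps\lambda_m\ge C\lambda_d$, or whose squared error is at most $cR^2\eps\lambda_m$, solves a planted hyperplane problem on which all polynomials of degree $o(\eps^2m)$ fail.
\end{theorem}

\begin{remark}
The reduction and the bound for polynomials are unconditional. To read them as a lower bound $\exp(\eps^2m/\mathrm{polylog}\,m)$ on the running time, one has to accept the low-degree heuristic \cite{KWB} for this planted problem. Under that heuristic, the thresholds in (i) and (ii) and the second term in (iii) are optimal up to logarithmic factors in $k$. We do not claim that the noise term $\sigma^2\eps\sqrt{d/k}$ is optimal.
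\end{remark}

The theorem also shows what subGaussianity contributes. It is not needed for the rate of \cite{SF}, which holds under the small-ball condition (Remark \ref{r:cases}). Its benefit is computational. With subGaussian covariates, polynomially many samples remove the condition number at constant $\eps$ \cite{DHPT1}. With small-ball covariates, the barrier stays at $\eps\approx d^{-1/2}$.

Several ingredients are borrowed. The linear programs below go back to \cite{SWW,DH}, where they find vectors of relative sparsity about $d^{-1/2}$ in random subspaces; subexponential algorithms for random subspaces are given in \cite{GHR}. In our setting part of the subspace is chosen by the adversary. We therefore use the programs as tests inside the filter of \cite{DKK}, and analyze them by Maurey's sampling argument. The lower bound uses moment matching as in \cite{DKS,DHPT2,ABCS} and a low-degree calculation as in \cite{MW}. Those lower bounds hold for a limited sample size. We remove this limitation by turning a small hard sample into the population.

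Section \ref{sec:method} describes the estimator, and Section \ref{sec:results} states the results. Section \ref{sec:key} lists the key propositions. Section \ref{sec:main} derives the theorems from them, and Section \ref{sec:props} proves them.

\section{Method}\label{sec:method}
The estimator has two steps. Besides $o\ge1$ and $L$, it takes an integer $k\ge1$, a trimming level $\gamma\ge\eps$, a regularization level $b\ge0$, a Huber threshold $\tau\ge0$ and a radius $R\in(0,\infty]$. Put
\begin{align}\label{e:param}
m=\lceil k\gamma^2/\eps^2\rceil,\qquad K^2=18C_0L^2,\qquad M=\lceil16K^2\rceil m,
\end{align}
where $C_0$ is the numerical constant of Proposition \ref{p:core}.

\subsection{COMPUTE-WEIGHT}
Under the small-ball condition, the root mean square of a linear functional is at most $L$ times its mean absolute value. A functional that grossly violates this on the data exposes points that can be downweighted safely. We cannot search over all functionals, so Algorithm \ref{alg} examines a short list.

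\begin{algorithm}[ht]
\caption{COMPUTE-WEIGHT}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $X_1,\dots,X_n$ and $k,\gamma,b,K,M$
\ENSURE $\hat w\in[0,1]^n$
\STATE Set $w_i=1$ for all $i$.
\STATE Let $\mu_1\ge\mu_2\ge\cdots$ and $e_1,e_2,\dots$ be the eigenvalues and orthonormal eigenvectors of $S=\frac1n\sum_iw_iX_iX_i^\top$. Summing over $j\le\min\{M,\operatorname{rank}S\}$, put
\[\Pi=\sum_je_je_j^\top,\qquad Q_0=\sum_j\mu_j^{-1}e_je_j^\top.\]
\STATE Put $\hat w_i=w_i\,\mathbf 1\{\|X_i\|_{Q_0}^2\le M/\gamma\}$. For $Q\succeq0$ and $v\in\R^d$, define
\[\Phi(Q)=\frac1n\sum_i\hat w_i\|X_i\|_Q+\sqrt{b\tr Q},\qquad \Phi(v)=\Phi(vv^\top).\]
\STATE For every $u=\frac1k\sum_{j=1}^k\pm\Pi X_{i_j}$, with repeated indices allowed, find a maximizer $v_u$ of $u^\top v$ subject to $\Phi(v)\le1$.
\STATE If $\tr(QS)\le K^2\Phi(Q)^2$ for $Q=Q_0$ and for every $Q=v_uv_u^\top$, return $\hat w$.
\STATE Otherwise take a violating $Q$, multiply each $w_i$ by $1-\|X_i\|_Q^2/\max_{j:w_j>0}\|X_j\|_Q^2$, and go to line 2.
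\end{algorithmic}
\end{algorithm}

Each execution of line 6 sets a positive weight to zero, so there are at most $n$ of them. Line 4 solves $(2n)^k$ second-order cone programs, which are linear programs when $b=0$. If one of them is unbounded, the algorithm stops; this does not happen on the event considered below. The running time is $(2n)^k\,\mathrm{poly}(n,d)$. As usual, we regard eigendecompositions and convex programs as solved exactly.

\subsection{WEIGHTED-HUBER-REGRESSION}
Let $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-1/2$ otherwise, and let $h=H'$. Put $\ell(t)=\tau H(t/\tau)$ if $\tau>0$, and $\ell(t)=|t|$ if $\tau=0$. The loss $\ell$ is convex and $1$-Lipschitz. The estimator is
\begin{align}\label{e:huber}
\hat\beta\in\operatorname*{argmin}_{\|\beta\|_2\le R}\ \frac1n\sum_{i=1}^n\hat w_i\,\ell(Y_i-X_i^\top\beta).
\end{align}

\section{Result}\label{sec:results}
\begin{assumption}\label{a}
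The pairs $(x_i,\xi_i)$ are independent copies of $(x,\xi)$, and
\begin{itemize}
\item[(i)] $\|v\|_\Sigma\le L\,\E|x^\top v|$ for every $v\in\R^d$;
\item[(ii)] $\E|\xi|\le\sigma$ and $\tau\ge16L^2\sigma$;
\item[(iii)] $\E\,h(\xi/\tau)x=0$ if $\tau>0$;
\item[(iv)] $\|\beta^*\|_2\le R$.
\end{itemize}
\end{assumption}
Note that $L\ge1$. By the Paley--Zygmund inequality, (i) is equivalent, up to constants, to the small-ball condition $\Pr(|x^\top v|\ge c\|v\|_\Sigma)\ge c$. It requires no moment beyond the second. The noise may depend on the covariates.

\begin{theorem}\label{t:upper}
There are $c,C>0$, depending only on $L$, with the following property. Suppose that Assumption \ref{a} holds and that
\begin{align}\label{e:cond}
\eps\le\gamma\le c,\qquad \tr\big(\Sigma(\Sigma+bI)^{-1}\big)\le\gamma n.
\end{align}
Put $\Delta=\gamma b+\eps\lambda_{m+1}$, where $m=\lceil k\gamma^2/\eps^2\rceil$. Then each of the following holds with probability at least $1-7\cdot2^{-o}$.
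\begin{itemize}
\item[(i)] If $\Delta\le c\lambda_d$, then $\|\hat\beta-\beta^*\|_\Sigma^2\le C\tau^2(\gamma+\Delta/\lambda_d)$. Here $R=\infty$ is allowed.
\item[(ii)] If $R<\infty$, then $\|\hat\beta-\beta^*\|_\Sigma^2\le C(\tau^2\gamma+\tau R\sqrt\Delta+R^2\Delta)$.
\end{itemize}
\end{theorem}

\begin{remark}\label{r:cases}
Since $o$ is only an upper bound, confidence $1-\delta$ is obtained by adding $\lceil\log_2(7/\delta)\rceil$ to it. Take $\tau=16L^2\sigma$.
\begin{itemize}
\item With $b=0$ and $\gamma=\max\{d/n,\eps\sqrt{d/k}\}$, where $k\le d$, we have $m\ge d$ and $\Delta=0$. This gives \eqref{e:informal}. With $b=0$ and $\gamma=c$ we get parts (ii) and (iii) of Theorem \ref{t:informal}. The case $k=d$ shows that a constant $\eps$ is statistically tolerable for every $\Sigma$.
\item With $b=0$, $k=1$ and $\gamma=\max\{d/n,\eps\}$, the bound in (i) is at most $C\sigma^2(\lambda_1/\lambda_d)(r_\Sigma+o)/n$. Dividing by $\lambda_d$ gives the squared Euclidean rate of \cite{SF}.
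\item Part (ii) does not involve $d$. The choice $b=\tr\Sigma/(\gamma n)$ is always admissible. If $\lambda_j=j^{-\alpha}$ with $\alpha>1$, $R=1$ and $\sigma=0$, then $\gamma=c$ and $b\asymp n^{-\alpha}$ give the squared error $O(n^{-\alpha}+\eps^{1+2\alpha}k^{-\alpha})$.
\end{itemize}
\end{remark}

We turn to the lower bound, in which $m$ is a free parameter.

\begin{definition}[Planted hyperplane problem]\label{d:planted}
Let $\eps\le1/4$, $p=\eps/4$ and $\eta=10^{-4}p$. Put
\[a_1=-(1-p)\sqrt{\eta/p},\qquad a_2=(1-p)(1-\eta),\qquad a_3=(1-p)\sqrt{p\eta}\,(3-\eta).\]
Let $\zeta\in\{0,\pm1,\pm2\}$ have the law
\[\Pr(\zeta=\pm1)=\frac{a_2}{10}\pm\frac{4a_1-a_3}6,\qquad \Pr(\zeta=\pm2)=\frac{a_2}{10}\pm\frac{a_3-a_1}{12}.\]
This is well defined because $|a_1|,|a_3|\le0.01$ and $0.9\le a_2\le1$. Let $\nu$ be the law of a variable that equals $\sqrt\eta$ with probability $1-p$, and otherwise equals $\zeta/\sqrt p$ plus an independent standard Gaussian.

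We observe $z_1,\dots,z_{2N}\in\R^m$. Under $\mathbb Q$, they are i.i.d.\ standard Gaussian. Under $\mathbb P$, a unit vector $e$ is drawn uniformly. Given $e$, the $z_i$ are i.i.d., with $e^\top z_i\sim\nu$ and an independent standard Gaussian component in $e^\perp$.
\end{definition}

\begin{theorem}\label{t:lower}
There are numerical constants $L_0,c,C$ with the following property. Let $\lambda_1\ge\dots\ge\lambda_d>0$, $2\le m\le d$, $\eps\le1/4$, $0<R<\infty$ and $2\le q<4$. Put $N=\lceil Cm^{q/2}\rceil$. Consider the noiseless models in which $x$ is symmetric, $(\E|x^\top v|^q)^{1/q}\le L_0\E|x^\top v|$ for all $v$, and
\begin{align}\label{e:class}
\lambda_j(\Sigma)\le2\lambda_j\ \ (j\le d),\qquad \lambda_d(\Sigma)\ge\tfrac12\min\{\lambda_d,\eta\lambda_m\},\qquad \|\beta^*\|_2\le R,\qquad \|\beta^*\|_\Sigma^2=R^2\eta\lambda_m.
\end{align}
\begin{itemize}
\item[(i)] Suppose that, for some $n$ and $o=\eps n$, an estimator satisfies $\|\hat\beta-\beta^*\|_\Sigma\le\|\beta^*\|_\Sigma/6$ with probability at least $1/2$, for each of these models and each adversary. Then one call to it and $\mathrm{poly}(n,d)$ further operations give a test with
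\[\mathbb P(\text{accept})-\mathbb Q(\text{accept})\ge\tfrac12-Ce^{-c\eps\min\{m,n\}}.\]
\item[(ii)] If $\vartheta=D/(\eps^2m^{2-q/2})\le c$, then every polynomial $f$ of degree at most $D$ in $z_1,\dots,z_{2N}$ satisfies
\[(\E_{\mathbb P}f-\E_{\mathbb Q}f)^2\le C\vartheta\operatorname{Var}_{\mathbb Q}f.\]
\end{itemize}
\end{theorem}

For $q=2$, the degree must be at least of order $\eps^2m$. This is the value of $k$ with which Theorem \ref{t:upper} reaches the index $m$ at $\gamma=c$. For $2<q<4$ and $m=d$, the theorem gives a barrier at $\eps\approx d^{q/4-1}$, again for every $n$. We do not know whether that barrier is attained.

\begin{remark}
The Gaussian smoothing in $\nu$ keeps the problem outside the discrete setting in which lattice methods beat low-degree polynomials \cite{ZSWB}.
\end{remark}

\section{Key propositions}\label{sec:key}
Put $A=\Sigma+bI$. The main proposition is deterministic.

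\begin{proposition}\label{p:det}
Let $\eps\le\gamma\le c$. Suppose that there are index sets $\mc G$ and $\mc B$, with $|\mc G^c|\le C_0\gamma n$ and $|\mc B|\le2o$, such that
\begin{align}
\frac1n\sum_{i\in\mc G}X_iX_i^\top&\preceq C_0A,\label{e:d1}\\
\frac{\|v\|_A}{2L}\le\frac1n\sum_{i\notin\mc B}w_i|X_i^\top v|+\sqrt b\,\|v\|_2&\le2\|v\|_A\label{e:d2}
\end{align}
for all $v\in\R^d$ and all $w\in[0,1]^n$ with $\sum_i(1-w_i)\le(2C_0+1)\gamma n$. Then the output of Algorithm \ref{alg} satisfies $\sum_i(1-\hat w_i)\le(2C_0+1)\gamma n$ and, for all $v$,
\begin{align}\label{e:out}
\frac1n\sum_{i\in\mc B}\hat w_i|X_i^\top v|\le C\sqrt\gamma\,\|v\|_A+C\sqrt{\eps\lambda_{m+1}}\,\|v\|_2.
\end{align}
Here $c$ and $C$ depend only on $L$.
\end{proposition}

The next three propositions concern the uncontaminated sample. They assume Assumption \ref{a} and \eqref{e:cond}. We call $\varphi(\xi,u)$ a \emph{contraction} if it is $1$-Lipschitz in $u$ and $\varphi(\xi,0)=0$.

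\begin{proposition}\label{p:core}
There is a numerical constant $C_0$ such that, with probability at least $1-2^{-o}$, some set $\mc G_0$ with $|\mc G_0^c|\le(C_0-1)\gamma n$ satisfies $\frac1n\sum_{i\in\mc G_0}x_ix_i^\top\preceq C_0A$.
\end{proposition}

\begin{proposition}\label{p:conc}
Fix two contractions. With probability at least $1-6\cdot2^{-o}$, there is a set $\mc E$ with $|\mc E|\le o$ such that, for both contractions $\varphi$ and all $w\in[0,1]^n$ vanishing on $\mc E$,
\[\sup_{\|v\|_A\le1}\Big|\frac1n\sum_{i=1}^nw_i\varphi(\xi_i,x_i^\top v)-\E\varphi(\xi,x^\top v)\Big|\le C\sqrt\gamma+\frac1{n\sqrt\gamma}\sum_{i=1}^n(1-w_i).\]
\end{proposition}

\begin{proposition}\label{p:curv}
If $\|v\|_\Sigma=r$, then $\E\{\ell(\xi-x^\top v)-\ell(\xi)\}\ge(128L^4)^{-1}\min\{r^2/\tau,r\}$. For $\tau=0$, the minimum is read as $r$.
\end{proposition}

The last proposition says that a small Gaussian sample, regarded as a population, satisfies the required moment condition.

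\begin{proposition}\label{p:pop}
Let $2\le q<4$ and $N'\ge Cm^{q/2}$, and let $g_1,\dots,g_{N'}$ be independent standard Gaussian vectors in $\R^{m-1}$. With probability at least $1-Ce^{-m}$, for every unit vector $(a,v)\in\R\times\R^{m-1}$, the numbers $f_i=a+g_i^\top v$ satisfy
\[\frac12\le\frac1{N'}\sum_if_i^2\le2,\qquad\frac1{N'}\sum_i|f_i|\ge\frac12,\qquad\frac1{N'}\sum_i|f_i|^q\le C.\]
\end{proposition}

\section{Proofs of the main theorems}\label{sec:main}
\begin{proof}[Proof of Theorem \ref{t:upper}]
Fix $r>0$, and put $R'=\min\{2R,r/\sqrt{\lambda_d}\}$ and $\rho=r+\sqrt b\,R'$. We work on the events of Propositions \ref{p:core} and \ref{p:conc}, with the contractions
\[\varphi_1(\xi,u)=|u|,\qquad\varphi_2(\xi,u)=\{\ell(\xi-\rho u)-\ell(\xi)\}/\rho.\]

First we verify the conditions of Proposition \ref{p:det}, with $\mc G=\mc G_0\setminus\mc O$ and $\mc B=\mc O\cup\mc E$. Condition \eqref{e:d1} is immediate. For $w$ as in \eqref{e:d2}, set the weights on $\mc B$ to zero and apply Proposition \ref{p:conc} to $\varphi_1$. By homogeneity,
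\[\Big|\frac1n\sum_{i\notin\mc B}w_i|X_i^\top v|-\E|x^\top v|\Big|\le C\sqrt\gamma\,\|v\|_A\quad\text{for all }v.\]
Moreover, $\|v\|_A/L\le\E|x^\top v|+\sqrt b\,\|v\|_2\le\sqrt2\,\|v\|_A$. Hence \eqref{e:d2} holds for small $\gamma$, and Proposition \ref{p:det} applies.

Now suppose that $\|\hat\beta-\beta^*\|_\Sigma>r$. Choose $\beta^*+v$ on the segment from $\beta^*$ to $\hat\beta$ with $\|v\|_\Sigma=r$. Then $\|v\|_2\le R'$ and $\|v\|_A\le\rho$. By convexity, the objective in \eqref{e:huber} is no larger at $\beta^*+v$ than at $\beta^*$. Since $\ell$ is $1$-Lipschitz,
\[\frac1n\sum_{i\notin\mc B}\hat w_i\{\ell(\xi_i-x_i^\top v)-\ell(\xi_i)\}\le\frac1n\sum_{i\in\mc B}\hat w_i|X_i^\top v|.\]
Bound the left side from below by Proposition \ref{p:conc} for $\varphi_2$ and by Proposition \ref{p:curv}. Bound the right side by \eqref{e:out}. This gives
\begin{align}\label{e:basic}
\min\{r^2/\tau,r\}\le C_1\big(\sqrt\gamma\,r+\sqrt\Delta\,R'\big),
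\end{align}
where $C_1$ depends only on $L$. Take $c$ so small that $C_1\sqrt c\le1/4$.

Let $\tau>0$. In case (i), we use $R'\le r/\sqrt{\lambda_d}$ to see that \eqref{e:basic} fails for $r=2C_1\tau(\sqrt\gamma+\sqrt{\Delta/\lambda_d})$. In case (ii), we use $R'\le2R$ to see that it fails for $r^2=C(\tau^2\gamma+\tau R\sqrt\Delta+R^2\Delta)$ with $C$ large. In both cases, $\|\hat\beta-\beta^*\|_\Sigma\le r$.

If $\tau=0$, then $\xi=0$ and $\varphi_2$ agrees with $\varphi_1$, so one event serves for all $r$. Inequality \eqref{e:basic} then fails for all $r>0$ in case (i), and for all $r>4C_1R\sqrt\Delta$ in case (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower} (i)]
Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $r^2=R^2\eta\lambda_m$. We generate each of the $n$ observations independently, as follows. Draw a uniform index $i\le N$, a uniform sign $s$ and a standard Gaussian $g\in\R^{d-m}$, and output
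\[X=s\Lambda^{1/2}(z_i,g),\qquad Y=sr.\]
Run the estimator, and let $\hat a\in\R^m$ consist of the first $m$ coordinates of $\Lambda^{1/2}\hat\beta/r$. Accept if $z_i^\top\hat a>0$ for more than $3N/4$ of the unused indices $i>N$. Under $\mathbb Q$, Hoeffding's inequality bounds the acceptance probability by $e^{-N/8}$.

Under $\mathbb P$, let $\mc J=\{i\le N:e^\top z_i=\sqrt\eta\}$. With probability at least $1-e^{-pN/3}$, we have $|\mc J|\ge(1-\eps/2)N$. Condition on $e,z_1,\dots,z_N$, and let $(x,y)$ have the law of $(X,Y)$ given $i\in\mc J$. Then
\[y=x^\top\beta^*,\qquad\beta^*=r\eta^{-1/2}\Lambda^{-1/2}(e,0),\]
so that $\|\beta^*\|_2\le R$ and $\|\beta^*\|_\Sigma=r$.

We check that this model belongs to the class in the theorem. Put $\Gamma=I_m-(1-\eta)ee^\top$. In a basis beginning with $e$, the vectors $\Gamma^{-1/2}z_i$, $i\in\mc J$, were generated as $(1,g_i)$ with independent standard Gaussian $g_i$. On the event of Proposition \ref{p:pop},
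\[\tfrac12\operatorname{diag}(\Gamma,I)\preceq\Lambda^{-1/2}\Sigma\Lambda^{-1/2}\preceq2\operatorname{diag}(\Gamma,I).\]
Since $\eta I\preceq\Gamma\preceq I$, this gives \eqref{e:class}. The same proposition gives the moment condition for the first $m$ coordinates. It extends to all of $x$, because independent centered variables $f_1,f_2$ satisfy $\E|f_1|+\E|f_2|\le2\E|f_1+f_2|$.

With probability at least $1-e^{-\eps n/6}$, at most $\eps n$ of the draws fall outside $\mc J$. Up to this error, the observations have the law of an i.i.d.\ sample of $(x,y)$ modified by an admissible adversary. Hence $\|\hat\beta-\beta^*\|_\Sigma\le r/6$ with probability at least $1/2-Ce^{-c\eps\min\{m,n\}}$. In that case, a fresh point $z$ on the hyperplane satisfies
\[\E(z^\top\hat a-1)^2=\|\hat a-e/\sqrt\eta\|_\Gamma^2\le1/18.\]
So each unused point has $z_i^\top\hat a>0$ with probability at least $(1-p)\cdot17/18>0.88$. By Hoeffding's inequality, the test then accepts with probability at least $1-e^{-cN}$.
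\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower} (ii)]
Let $\He_j$ be the monic Hermite polynomials, and put $\nu_j=\E_\nu\He_j/\sqrt{j!}$. A standard Gaussian $g$ satisfies $\E\He_j(t+g)=t^j$, so
\[\sqrt{j!}\,\nu_j=(1-p)\He_j(\sqrt\eta)+p^{1-j/2}\E\zeta^j.\]
Direct calculation gives $\E\zeta^j=a_j$ for $j=1,2,3$, and hence $\nu_1=\nu_2=\nu_3=0$. By Cram\'er's inequality, $|\He_j(t)|\le2\sqrt{j!}$ for $|t|\le1$. Therefore, for $j\ge4$,
\begin{align}\label{e:herm}
\nu_j^2\le(2+2^jp^{1-j/2})^2\le6^jp^{2-j}.
\end{align}

Given $e$, the expectation of a polynomial in one observation equals its Gaussian inner product with the formal series $\sum_j\nu_j\He_j(e^\top z)/\sqrt{j!}$. For two directions $e,e'$, the terms of degree $j$ have inner product $\nu_j^2(e^\top e')^j$, and terms of different degrees are orthogonal. Take products over the observations and average over independent uniform $e,e'$. This gives
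\begin{align}\label{e:adv}
\sup_{\deg f\le D}\frac{(\E_{\mathbb P}f-\E_{\mathbb Q}f)^2}{\operatorname{Var}_{\mathbb Q}f}=\sum_{l=4}^D\E(e^\top e')^l\sum_{\alpha_1+\dots+\alpha_{2N}=l}\ \prod_{i=1}^{2N}\nu_{\alpha_i}^2.
\end{align}

We have $0\le\E(e^\top e')^l\le(l/m)^{l/2}$. A nonzero product has $s\le l/4$ nonzero indices $\alpha_i$, and for each $s$ there are at most $2^l(2N)^s/s!$ choices of $\alpha$. Also, $\sum_{s\le l/4}t^s/s!\le(3\max\{1,4t/l\})^{l/4}$ for $t\ge0$. By \eqref{e:herm}, the $l$-th term of \eqref{e:adv} is at most
\[\Big(\frac{144\,l}{p^2m}\Big)^{l/2}\sum_{s\le l/4}\frac{(2Np^2)^s}{s!}\le\Big(C\max\Big\{\frac{l^2}{p^4m^2},\frac{lN}{p^2m^2}\Big\}\Big)^{l/4}\le(C'\vartheta)^{l/4}.\]
For small $\vartheta$, the sum over $l\ge4$ is $O(\vartheta)$.
\end{proof}

\section{Proofs of Propositions \ref{p:det}--\ref{p:pop}}\label{sec:props}
\subsection{Proof of Proposition \ref{p:det}}
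\emph{Step 1: little weight is removed.} We show by induction that
\begin{align}\label{e:inv}
\sum_{i\in\mc G}(1-w_i)\le\sum_{i\notin\mc G}(1-w_i)
\end{align}
in every round. This is true at the start. Suppose that it holds in the current round. Then $\sum_i(1-w_i)\le2C_0\gamma n$. Since $\tr(Q_0S)\le M$, Markov's inequality gives $\sum_i(w_i-\hat w_i)\le\gamma n$. Hence \eqref{e:d2} applies to $\hat w$, and $\Phi(v)\ge\|v\|_A/(2L)$. In particular, the maximizers $v_u$ exist.

For $Q\succeq0$, let $v$ be a centered Gaussian vector with covariance $Q$. By Jensen's inequality, $\E\Phi(v)\le\Phi(Q)$. Also, $\E\|v\|_A\ge\sqrt{(2/\pi)\tr(QA)}$, because $(\sum_jt_jg_j^2)^{1/2}\ge\sum_jt_j|g_j|$ for every probability vector $(t_j)$. Thus
\[\Phi(Q)^2\ge\tr(QA)/(9L^2).\]
Put $S_{\mc G}=\frac1n\sum_{i\in\mc G}w_iX_iX_i^\top$. If $Q$ violates the condition in line 5, then \eqref{e:param} and \eqref{e:d1} give
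\[\tr(QS)>2C_0\tr(QA)\ge2\tr(QS_{\mc G}).\]
So line 6 removes less weight from $\mc G$ than from its complement, and \eqref{e:inv} is preserved. This proves the first assertion. From now on, all quantities refer to the last round.

\medskip\noindent\emph{Step 2: the eigenvalues outside $\Pi$ are small.} We claim that
\begin{align}\label{e:eig}
\mu_{M+1}\le C(\lambda_{m+1}+b),
\end{align}
where $\mu_j=0$ for $j>d$. We may assume that $\operatorname{rank}S>M$, so that $\tr(Q_0S)=M$. Apply the stopping condition to $Q_0$, and use the Cauchy--Schwarz inequality on $\mc G$ and on $\mc G^c$ separately:
\[\sqrt M\le K\Phi(Q_0)\le K\Big(\sqrt{\tr(Q_0S_{\mc G})}+\sqrt{C_0\gamma M}+\sqrt{bM/\mu_M}\Big).\]
For small $\gamma$ we have $K\sqrt{C_0\gamma}\le1/2$, and then $M\le8K^2\{\tr(Q_0S_{\mc G})+bM/\mu_M\}$.

The matrix $Q_0^{1/2}S_{\mc G}Q_0^{1/2}$ has rank at most $M$. Its eigenvalues are at most $1$, since $S_{\mc G}\preceq S$. By \eqref{e:d1}, its $(m+1)$-th eigenvalue is at most $C_0(\lambda_{m+1}+b)/\mu_M$. Consequently,
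\[M\le8K^2m+8K^2(C_0+1)M(\lambda_{m+1}+b)/\mu_M.\]
Since $M\ge16K^2m$, this proves \eqref{e:eig}.

\medskip\noindent\emph{Step 3: the points of $\mc B$ have little influence.} Fix $v$, and let $W$ be the left side of \eqref{e:out}. Put $\omega=\frac1n\sum_{i\in\mc B}\hat w_i\le2\eps$; we may assume that $\omega>0$. Draw $i\in\mc B$ with probability proportional to $\hat w_i$. Let $s_i\in\{\pm1\}$ be the sign of $X_i^\top v$, and put $\bar u=\E[s_i\Pi X_i]$. By the Cauchy--Schwarz inequality,
\begin{align}\label{e:split}
W\le\omega\,\bar u^\top v+\sqrt\omega\,\|(I-\Pi)v\|_S\le\omega\,\bar u^\top v+\sqrt{\omega\mu_{M+1}}\,\|v\|_2.
\end{align}

Let $u$ be the average of $k$ independent copies of $s_i\Pi X_i$. Every value of $u$ is examined in line 4 and lies in the range of $\Pi$. The definition of $v_u$ and the stopping condition give
\begin{align}\label{e:dual}
u^\top v\le\Phi(v)\,u^\top v_u\le\Phi(v)\|u\|_{Q_0}\|v_u\|_S\le K\Phi(v)\|u\|_{Q_0}.
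\end{align}
Since $Q_0SQ_0=Q_0$, we have
\[\|\bar u\|_{Q_0}^2=\E[s_iX_i^\top Q_0\bar u]\le\|Q_0\bar u\|_S/\sqrt\omega=\|\bar u\|_{Q_0}/\sqrt\omega,\]
so $\|\bar u\|_{Q_0}^2\le1/\omega$. Every sampled point has $\|X_i\|_{Q_0}^2\le M/\gamma$. By independence, $\E\|u\|_{Q_0}^2\le1/\omega+M/(\gamma k)$. Taking expectations in \eqref{e:dual}, we obtain
\begin{align}\label{e:key}
\omega\,\bar u^\top v\le K\Phi(v)\sqrt{\omega+\frac{\omega^2M}{\gamma k}}\le C\sqrt\gamma\,\Phi(v).
\end{align}
The last step uses $\omega\le2\eps\le2\gamma$ and $M\le Ck\gamma^2/\eps^2$.

Finally, $\Phi(v)\le W+2\|v\|_A$ by \eqref{e:d2}. Insert this, \eqref{e:eig} and \eqref{e:key} into \eqref{e:split}. For small $\gamma$, the term $C\sqrt\gamma\,W$ can be moved to the left side. Since $\sqrt{\eps b}\,\|v\|_2\le\sqrt\gamma\,\|v\|_A$, we get \eqref{e:out}.\qed

\subsection{Proofs of Propositions \ref{p:core}, \ref{p:conc}, \ref{p:curv} and \ref{p:pop}}
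\subsubsection{Some tools}
Put $T=\gamma^{-1/2}$ and $\tilde x_i=A^{-1/2}x_i$. Then $\E\tilde x_i\tilde x_i^\top\preceq I$, and $\E\|\tilde x_i\|_2^2\le\gamma n$ by \eqref{e:cond}. For a contraction $\varphi$, let
\[Z_\varphi=\sup_{\|v\|_A\le1}\Big|\frac1n\sum_i\varphi(\xi_i,x_i^\top v)-\E\varphi(\xi,x^\top v)\Big|.\]
The symmetrization and contraction inequalities \cite[Chapter 11]{BLM} give, with independent random signs,
\begin{align}\label{e:mean}
\E Z_\varphi\le4\,\E\Big\|\frac1n\sum_i\pm\tilde x_i\Big\|_2\le4\sqrt\gamma.
\end{align}
Each function in the supremum has variance at most $1$. If also $|\varphi|\le T$, then Talagrand's inequality \cite[Theorem 12.5]{BLM} gives $Z_\varphi\le C(\E Z_\varphi+\sqrt{s/n}+Ts/n)$ with probability at least $1-e^{-s}$. Taking $s=\gamma n\ge o$, we get
\begin{align}\label{e:tal}
\Pr(Z_\varphi\le C\sqrt\gamma)\ge1-2^{-o}.
\end{align}
We also use control by two points.

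\begin{theorem}[Section 3.1 of \cite{Tal}]\label{t:two}
Let $x_1,\dots,x_n$ be independent, and suppose that $(x_1,\dots,x_n)\in\mc A$ with probability at least $1/2$. With probability at least $1-4\cdot2^{-o}$, there are $x',x''\in\mc A$ such that $x_i\in\{x_i',x_i''\}$ for all but at most $o$ indices $i$.
\end{theorem}

\subsubsection{Proof of Proposition \ref{p:core}}
We use Gaussian rounding as in \cite{DL,DKP}. Apply \eqref{e:tal} to $\varphi=\min\{u^2,T^2\}/(2T)$. On the resulting event, $\frac1n\sum_i\min\{(\tilde x_i^\top v)^2,T^2\}\le C$ for $\|v\|_2\le1$. By scaling, this average is at most $C(1+\|v\|_2^2)$ for every $v$.

Let $Q\succeq0$ have trace $1$, and let $v$ be a centered Gaussian vector with covariance $Q$. Then $|\tilde x_i^\top v|\ge\|\tilde x_i\|_Q$ with probability at least $1/4$. Averaging over $v$ gives
\[\frac1n\sum_i\min\{\|\tilde x_i\|_Q^2,T^2\}\le C'.\]
So at most $C'\gamma n$ indices have $\|\tilde x_i\|_Q>T$, and the others contribute at most $C'n$ to $\sum_i\|\tilde x_i\|_Q^2$. By the minimax theorem, a single $w\in[0,1]^n$ with $\sum_i(1-w_i)\le C'\gamma n$ satisfies $\frac1n\sum_iw_i\|\tilde x_i\|_Q^2\le C'$ for all such $Q$. Take $\mc G_0=\{i:w_i\ge1/2\}$ and $C_0=2C'+1$.\qed

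\subsubsection{Proof of Proposition \ref{p:conc}}
For an index set $J$, let
\[F(J)=\sup_{\|v\|_A\le1}\frac1n\sum_{i\in J}(|x_i^\top v|-T)_+.\]
For $\|v\|_A\le1$ we have $\E(|x^\top v|-T)_+\le1/T=\sqrt\gamma$. By \eqref{e:mean} and Markov's inequality, $F(\{1,\dots,n\})\le10\sqrt\gamma$ with probability at least $1/2$. The summands are nonnegative. So Theorem \ref{t:two} provides, with probability at least $1-4\cdot2^{-o}$, a set $\mc E$ with $|\mc E|\le o$ and $F(\mc E^c)\le20\sqrt\gamma$.

Let $\bar\varphi$ be $\varphi$ with its second argument clipped to $[-T,T]$. It is a contraction bounded by $T$. Replacing $\varphi$ by $\bar\varphi$ changes the weighted average by at most $F(\mc E^c)$, and the expectation by at most $\sqrt\gamma$. Replacing all the weights by $1$ then changes the average by at most $\frac Tn\sum_i(1-w_i)$. It remains to apply \eqref{e:tal} to the two clipped contractions.\qed

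\subsubsection{Proof of Proposition \ref{p:curv}}
Put $f=x^\top v$. If $\tau=0$, then $\xi=0$, and the left side is $\E|f|\ge r/L$. Let $\tau>0$. By Assumption \ref{a} (iii), the left side is the expectation of
\[\ell(\xi-f)-\ell(\xi)+h(\xi/\tau)f.\]
This is nonnegative by convexity. If $|\xi|\le\tau/2$, then $\ell''=1/\tau$ within distance $\tau/2$ of $\xi$, so it is at least $\frac14\min\{f^2/\tau,|f|\}$. The Paley--Zygmund inequality gives $\Pr(|f|\ge r/(2L))\ge1/(4L^2)$, and Markov's inequality gives $\Pr(|\xi|>\tau/2)\le1/(8L^2)$. Hence the expectation is at least
\[\frac1{8L^2}\cdot\frac14\min\Big\{\frac{r^2}{4L^2\tau},\frac r{2L}\Big\},\]
which proves the claim.\qed

\subsubsection{Proof of Proposition \ref{p:pop}}
After multiplication by independent random signs, the vectors $(1,g_i)$ are isotropic and subGaussian. The first bound is then the usual concentration of the sample covariance \cite[Theorem 4.6.1]{Ver}.

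For the second bound, $\E|f_i|\ge\max\{|a|,\sqrt{2/\pi}\,\|v\|_2\}\ge0.6$. As in \eqref{e:mean}, the largest deviation of $\frac1{N'}\sum_i|f_i|$ from its mean has expectation at most $4\sqrt{m/N'}$. This deviation is an $N'^{-1/2}$-Lipschitz function of the $g_i$. By Gaussian concentration, it is at most $0.1$ with probability at least $1-e^{-m}$.

For the third bound, Chevet's inequality \cite[Section 8.7]{Ver} and Gaussian concentration give
\[\sup_{\|v\|_2\le1}\Big(\sum_i|g_i^\top v|^q\Big)^{1/q}\le C'(N'^{1/q}+\sqrt m)\le2C'N'^{1/q}\]
with probability at least $1-e^{-m}$, where $C'$ is numerical. Since $|a|\le1$, the claim follows.\qed

\end{document}
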